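\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\title{\LARGE \bf On the reachability entropy of linear systems:\\ small targets, Pisot numbers and packing density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask whether the reachability entropy of Tomar and Zamani equals the classical data rate $H$, the sum of the logarithms of the moduli of the unstable eigenvalues. We consider deterministic controllable linear systems with unconstrained inputs, a strongly controlled invariant convex safe set $Q$, and small convex targets around an interior equilibrium. We decide the question for all target positions outside a null set. Either the entropy is exactly $H$, or the system is expanding and fully actuated and the entropy is strictly smaller. In the second case, a target of relative volume $\eps$ saves a fraction $(1+o(1))\,\eps/\ln(1/\eps)$ of $H$, for almost every value of the determinant. We identify all algebraic determinants that violate this law. They are, up to sign, roots of certain Pisot numbers. When the second largest conjugate of the Pisot number is real and negative, the coefficient of $\eps/\ln(1/\eps)$ has lower limit $1$ and upper limit $1/(1-\omega\Delta)$, where $\omega$ is an explicit exponent and $\Delta$ is the density of the densest packing of space by translates of $Q$.
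\end{abstract}

\section{INTRODUCTION}

When a feedback loop is closed over a digital channel, each control task needs a certain number of bits per time step. For a linear plant $x_{t+1}=Ax_t+Bu_t$, many tasks need the same number,
\begin{equation}\label{e:H}
H:=\sum_{\lambda}\log_2\max\{1,|\lambda|\},
\end{equation}
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. It is the critical rate for stabilization \cite{NE,TM}. Under standard hypotheses it is also the topological feedback entropy \cite{NEMM}, and its continuous-time analogue is the invariance entropy \cite{CK}. The shape of the constraint set does not enter \eqref{e:H}.

For uncertain systems, the results in \cite{TRZ} introduced the invariance feedback entropy, which multiplies the numbers of possible symbols along a path, and bounded it from below by a volume ratio in the linear case. Entropies for returning to a set were studied in \cite{HN,SM}. The work in \cite{Kawan} related invariance entropy to escape rates, whose small-hole asymptotics in uncontrolled systems were computed in \cite{KL}. The results in \cite{KTCF} quantified how the timing of messages reduces the number of bits to be sent. The effect of an integer alphabet size on stabilization was determined in \cite{KPRS}.

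The closest work is that of Tomar and Zamani \cite{TZ}. They defined the reachability entropy $h(Q,T)$ for the task of reaching a target $T$ while staying in a safe set $Q$, identified it with a minimal data rate, and bounded it from above through finite abstractions. They gave no formula or general lower bound for linear systems. In their model, an arrival at the target ends the transmission and is not charged as a symbol. Thus the target removes some uncertainty for free, which raises the question of how many bits a small target saves in comparison with \eqref{e:H}.

In this work, we answer this question for deterministic linear systems with unconstrained inputs and convex $Q$ and $T$. Suppose that the system is controllable, $Q$ is strongly controlled invariant, and $T$ is a small neighborhood of an interior equilibrium. Theorem~\ref{t:equal} shows that nothing is saved if $A$ has an eigenvalue in the closed unit disc, if the system is underactuated, or if a simple geometric condition holds. Apart from a null set of target positions, this leaves the expanding, fully actuated systems for which a translate of $A^{-1}Q$ fits into $Q\setminus T$. For these, Theorem~\ref{t:typical} shows that $h(Q,T)<H$ for small targets and that, for almost every value of $D=|\det A|$,
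\begin{equation}\label{e:law}
h(Q,T)=H\Big(1-\frac{(1+o(1))\,\eps}{\ln(1/\eps)}\Big),\quad \eps=\frac{\operatorname{vol}T}{\operatorname{vol}Q}\to0 .
\end{equation}
Theorem~\ref{t:pisot} determines exactly which algebraic $D$ violate \eqref{e:law}. It also computes the range of the resulting oscillation, unless the second largest conjugates of the relevant Pisot number are nonreal. This range depends on the shape of $Q$ only through its packing density. In one of our examples, it is given by the density in Kepler's sphere packing problem.

The mechanism is as follows. The controller may cover $Q\setminus T$ by translates of the sets $A^{-t}Q$. To gain from a translate used for $t$ steps, it needs an integer smaller than $D^t$ by a relative amount of order $\eps$. Usually this forces $D^t$ to be about $1/\eps$ or larger, which explains the logarithm in \eqref{e:law}. Certain Pisot numbers supply such an integer much earlier. If they do so for a single value of $t$, all translates that benefit have the same size, and they can fill no more of $Q$ than a packing can.

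\emph{\textbf{Notation.}} A \emph{convex body} is a compact convex set with nonempty interior. We write $\inte C$ and $\partial C$ for the interior and boundary of $C$. Volume means Lebesgue measure $\mu$, normalized so that $\mu(Q)=1$. A matrix is \emph{expanding} if all its eigenvalues have modulus greater than one. A \emph{Pisot number} is a real algebraic integer greater than one whose other conjugates have modulus less than one. The integers $2,3,\ldots$ are included.

\section{Reachability Entropy and Rounds}

Throughout, we consider the system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\ u_t\in\R^q,
\end{equation}
and convex bodies $T\subsetneq Q\subset\R^n$. We recall the entropy of \cite{TZ} in the language of trees.

A \emph{coding tree} is a finite rooted tree in which every node $v$ other than the root carries a nonempty set $E_v\subseteq Q\setminus T$ and an input $u_v$, and the sets at the children of the root cover $Q\setminus T$. Let $Y_v:=AE_v+Bu_v$. Let $t_v$ be the depth of $v$, and $N_v$ the product of the numbers of children of the proper ancestors of $v$, including the root. We call $v$ a \emph{contact node} if $Y_v$ meets $T$.

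\begin{definition}[\cite{TZ}]\label{d:h}
A coding tree is \emph{reach-spanning} if every $Y_v\setminus T$ is covered by the sets at the children of $v$. Its rate is the maximum of $t_v^{-1}\log_2N_v$ over the contact nodes. The \emph{reachability entropy} $h(Q,T)$ is the infimum of these rates. By convention, $h(Q,T)=0$ if one constant input takes every state of $Q\setminus T$ to $T$ without leaving $Q$.
\end{definition}

The sequences in a reach-spanning set of \cite{TZ} are the paths from the root to the contact nodes, each followed by $T$, together with the one-term sequence $T$. Deleting empty sets, repeated siblings and superfluous occurrences of $T$ does not increase the rate. Hence the two formulations give the same number.

It is convenient to stop a tree at the first contact.

\begin{definition}
A \emph{round} is a coding tree such that $Y_v\subseteq Q$ at every leaf, and $Y_v$ is covered by the sets at the children of $v$ at every other non-root node. Its rate is the maximum of $t_v^{-1}\log_2N_v$ over the leaves.
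\end{definition}

The next lemma uses the concatenation argument behind the subadditivity of invariance entropies \cite{CK,TRZ}.

\begin{lemma}\label{l:round}
If $h(Q,T)<R$, there is a round of rate less than $R$. If a reach-spanning tree exists, then $h(Q,T)$ is at most the rate of any round.
\end{lemma}
\begin{proof}
For the first claim, take a reach-spanning tree of rate less than $R$ and delete the descendants of all contact nodes. In the case of a constant input, a single node carrying $Q\setminus T$ is a round of rate zero.

For the second claim, take a round of rate $R$. Identify each leaf with the root of a new copy, and continue until there are $k$ layers of copies. Then identify each leaf with the root of a fixed reach-spanning tree. The result is reach-spanning. Each contact node either ends a copy of the round or lies in a final tree. Hence the rate is at most $R+O(1/k)$.
\end{proof}

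We use two properties of a round. First, a walk from the root that chooses children uniformly at random ends at the leaf $v$ with probability $1/N_v$. This gives the Kraft-type identity
\begin{equation}\label{e:kraft}
\sum_{v\text{ leaf}}1/N_v=1 .
\end{equation}
Second, let $z_v$ be the state reached from $0$ under the inputs on the path to $v$. Following a trajectory down the tree gives
\begin{equation}\label{e:cover}
Q\setminus T\subseteq\bigcup_{v\text{ leaf}}\{x\mid A^{t_v}x+z_v\in Y_v\}.
\end{equation}

\section{Equality with the Classical Rate}

The set $Q$ is \emph{strongly controlled invariant} if for every $x\in Q$ there is $u$ with $Ax+Bu\in\inte Q$. A point $p$ is an \emph{equilibrium} if $p-Ap\in\im B$. Define the compact, possibly empty set
\[
Z:=\{z\in\im B\mid Q\subseteq AQ+z\}.
\]

\begin{theorem}\label{t:equal}
Let $(A,B)$ be controllable, $Q$ strongly controlled invariant, and $p\in\inte Q$ an equilibrium. Suppose that at least one of the following holds:
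\begin{enumerate}
\item[(a)] $A$ is not expanding;
\item[(b)] $\rank B<n$;
\item[(c)] $Ap+z\in\inte Q$ for every $z\in Z$.
\end{enumerate}
Then $h(Q,T)=H$ for every convex body $T$ of sufficiently small diameter with $p\in\inte T$.
\end{theorem}
\begin{proof}
\emph{Showing $h(Q,T)\le H$:} Shift the state and the input so that a given equilibrium in $\inte Q$ is the origin, and let $g$ be the Minkowski gauge of $Q$. The function $x\mapsto\inf_ug(Ax+Bu)$ is upper semicontinuous, positively homogeneous, and less than one on $Q$. So there is $\lambda\in(0,1)$ such that every $x$ has a successor $y$ with $g(y)\le\lambda g(x)$.

Apply this first at $p$. Every $x\in Q$ can be steered through $\inte Q$ into $\inte T$. By continuity and compactness, finitely many input sequences suffice. A tree with one path for each sequence, carrying the states that have not yet entered $T$, is reach-spanning.

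The equilibria form a subspace of dimension at least $\rank B\ge1$. From now on, let the origin be an equilibrium in $\inte Q$ other than $p$. Put $g_0:=g(p)/2$ and choose $w\in\im B\setminus\{0\}$ with $g(w)\le(1-\lambda)g_0/2$. Let $T$ be so small that $g>g_0$ on $T$ and $\operatorname{diam}T<|w|$. If the successor $y$ of $x$ lies in $T$, then $g(x)>g_0$. In that case the successor $y+w$ lies outside $T$ and satisfies $g(y+w)\le\frac{1+\lambda}2g(x)$. So every $x\in Q$ can be steered towards $0$, at a uniform rate, through the open set $\inte Q\setminus T$. By compactness, for each ball $V$ about $0$, finitely many input sequences of a common length steer all states of $Q$ through $Q\setminus T$ into $V$.

Let $V_1$ be the closed unit ball, and let $s_i$ denote singular values. The set $A^kV_1$ can be covered by $M_k$ unit balls, where $M_k$ is at most a constant times
\[
\prod_i\max\{1,s_i(A^k)\}=\max_{0\le j\le n}\|{\textstyle\bigwedge^j}A^k\| .
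\]
The spectral radius formula gives $\limsup k^{-1}\log_2M_k\le H$. Fix $k\ge n$. By controllability, there are $M_k$ input sequences of length $k$ such that each state of $V_1$ is returned to $V_1$ by one of them. Scaling states and inputs down, we get the same for a ball $V$, with all intermediate states in $Q\setminus T$.

Hence there are constants $M$ and $k_0$ such that, for every $j$, $MM_k^j$ sequences suffice to keep all states of $Q\setminus T$ in $Q\setminus T$ for $k_0+jk$ steps. One path for each sequence gives a round. Apply Lemma~\ref{l:round}, and let $j\to\infty$ and then $k\to\infty$.

\emph{Showing $h(Q,T)\ge H$:} We show that every round satisfies
\begin{equation}\label{e:goal}
\sum_{v\text{ leaf}}2^{-Ht_v}\ge1 .
\end{equation}
By \eqref{e:kraft}, some leaf then has $N_v\ge2^{Ht_v}$, and Lemma~\ref{l:round} finishes the proof. We may assume $H>0$ and $T\subset\inte Q$.

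Suppose (a) holds. Let $\pi$ be the spectral projection onto the unstable subspace, on which $A$ multiplies volumes by $2^H$. Since $\ker\pi\ne\{0\}$, every fiber of $\pi$ that meets $Q$ also meets $\partial Q$. Thus $\pi(Q\setminus T)=\pi Q$. Projecting \eqref{e:cover}, using $Y_v\subseteq Q$, and comparing volumes in the unstable subspace gives \eqref{e:goal}.

Next, (b) implies $Z=\varnothing$, and hence (c). Indeed, let $\phi\ne0$ be a linear form vanishing on $\im B$. If $z\in Z$, a maximizer of $\phi$ on $Q$ has the form $Ax+z$ with $x\in Q$. Then $\phi(Ax+Bu)=\max_Q\phi$ for every $u$, which contradicts strong invariance.

Finally, let $A$ be expanding and let (c) hold. Choose open sets $Z'\supseteq Z$ and $V'\ni p$ with $AV'+Z'\subseteq Q$. The function $z\mapsto\mu(Q\cap(AQ+z))$ is continuous, has compact support, and is less than one on $\im B\setminus Z$. So it is at most $1-c$ on $\im B\setminus Z'$, for some $c>0$. If $T\subseteq V'$ and $\mu(T)\le c$, then
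\[
\mu\big(Q\cap(A(Q\setminus T)+z)\big)\le1-\mu(T)\quad\text{for all }z\in\im B,
\]
because for $z\in Z'$ the set on the left misses $AT+z\subseteq Q$. For a leaf $v$ and $z=Bu_v$, that set contains $Y_v$. Comparing volumes in \eqref{e:cover} gives \eqref{e:goal}.
\end{proof}

\begin{remark}\label{r:rest}
Suppose (a) and (b) fail, and consider the closed convex set $\{x\mid Ax+Z\subseteq Q\}$. If $p$ is in its interior, then (c) holds. If $p$ is outside it, then $Ap+z\notin Q$ for some $z\in Z$. The compact set $A^{-1}(Q-z)\subseteq Q$ then misses every small target around $p$, which is the situation of the next section. Only the positions $p$ on the boundary of this convex set are left untreated.
\end{remark}

\section{Small-Target Asymptotics}

In this section and the next, we work under the following assumption. The targets need not shrink to a point.

\begin{assumption}\label{a:1}
The matrix $A$ is expanding and $\rank B=n$. For every small $\eps>0$, the target $T=T_\eps\subset Q$ is a convex body with $\mu(T)=\eps$, and $Q\setminus T$ contains a translate of $A^{-1}Q$.
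\end{assumption}

After a shift, $0\in\inte Q$. Put $D:=|\det A|=2^H$, and define the \emph{normalized saving} $\sigma(\eps)$ by
\[
h(Q,T_\eps)=H\Big(1-\frac{\sigma(\eps)\,\eps}{\ln(1/\eps)}\Big).
\]
To compare $\sigma(\eps)$ with a constant $s>0$, we write
\begin{equation}\label{e:par}
\tau:=\frac{\ln(1/\eps)}{\ln D},\qquad\delta:=\frac{s\eps}{\tau},\qquad r:=De^{-\delta}.
\end{equation}
Then $D^{-\tau}=\eps$, and $\sigma(\eps)-s$ has the sign of $\log_2r-h(Q,T)$.

\subsection{Tiles}

A \emph{tile of level} $t$ is a translate of $A^{-t}Q$. It has volume $D^{-t}$. By Assumption~\ref{a:1}, every tile of level $t+1$ lies in a tile of level $t$, and every tile of positive level has a translate in $Q\setminus T$.

Let $\Delta\in(0,1]$ be the \emph{translative packing density} of $Q$. It is the limit, as the side length tends to infinity, of the largest fraction of a cube that disjoint translates of $Q$ can fill \cite{Rogers}. We use two standard facts.
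\begin{enumerate}
\item[(G1)] For bounded $a>0$, the $a$-neighborhood of $\partial C$ has volume $O(a)$, uniformly over convex bodies $C\subseteq Q$.
\item[(G2)] For a fixed convex body $C$, the largest total volume of disjoint tiles of level $t$ in $C$ tends to $\Delta\mu(C)$ as $t\to\infty$.
\end{enumerate}
Fact (G1) follows from the monotonicity of surface area under inclusion of convex sets. For (G2), apply $A^t$ and divide space into cubes of side $R$. The cubes meeting $\partial(A^tC)$ have relative volume $O(R\|A^{-t}\|)$. Disjoint translates of $Q$ that meet faces of cubes have relative volume $O(1/R)$. Let $t\to\infty$ and then $R\to\infty$.

Tiles of many levels can fill almost everything. The following is a quantitative form of the greedy exhaustion used in Vitali-type covering theorems.

\begin{lemma}\label{l:fill}
There are $c>0$ and $\gamma\in(0,1)$, depending only on $A$ and $Q$, with the following property. Let $C\subseteq Q$ be a convex body and $k\ge0$ an integer. Let $R_0$ arise from $C\setminus T$ by removing finitely many disjoint tiles that lie in $Q$ and have level at most $k$. Then there are sets $R_1,R_2,\ldots$ such that, for every $i\ge1$:
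\begin{enumerate}
\item $R_i$ arises from $R_{i-1}$ by removing finitely many disjoint tiles of level $k+i^2$ contained in $R_{i-1}$;
\item $R_{i-1}$ can be covered by tiles of level $k+i^2$ of total volume at most $c\gamma^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a half-open cube $P\supset Q$, and $\lambda<1$ with $\|A^{-t}\|=O(\lambda^t)$. At step $i$, partition $\R^n$ into translates of $A^{-(k+i^2)}P$, called boxes. Remove one tile of level $k+i^2$ from each box contained in $R_{i-1}$.

A box that meets $R_{i-1}$ but is not contained in it meets $\partial C$, $\partial T$, or the boundary of an earlier tile. The earlier tiles have total volume at most one and levels at most $k+i^2-i$. Apply (G1) to $C$, to $T$, and to each earlier tile after mapping it affinely onto $Q$. This shows that such boxes have total volume at most $c'\lambda^i$, where $c'$ depends only on $A$ and $Q$. Therefore
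\[
\mu(R_i)\le(1-1/\mu(P))\,\mu(R_{i-1})+c'\lambda^i .
\]
So $\mu(R_i)=O(\gamma^i)$ for any fixed $\gamma<1$ exceeding $\lambda$ and $1-1/\mu(P)$. The boxes meeting $R_{i-1}$ have total volume at most $\mu(R_{i-1})+c'\lambda^i$. Each is covered by a bounded number of tiles of level $k+i^2$, which proves 2).
\end{proof}

\subsection{Construction of coder-controllers}

A cover by tiles must still be arranged in a tree with integer branching, and rounding may cost only a small part of $\eps$. The next proposition does this. It allows a fraction $\theta$ of $Q$ to be handled at a special level $t_0$.

\begin{proposition}\label{p:code}
Let Assumption~\ref{a:1} hold, and let $s,\xi>0$ and $\theta\in[0,\Delta)$ satisfy
\[
\theta\xi+(1-\theta)s<1 .
\]
There is $m_0$ with the following property. Fix an integer $m\ge m_0$ and let $\eps\to0$ along a sequence. If $\theta>0$, suppose that for each term there are integers $t_0\le\tau$ and $N_0$ such that $t_0\to\infty$,
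\begin{equation}\label{e:special}
m\mid N_0\quad\text{and}\quad(1-\xi\eps)D^{t_0}\le N_0\le r^{t_0}.
\end{equation}
Then $\sigma(\eps)\ge s$ for all but finitely many terms.
\end{proposition}
\begin{proof}
We first divide $Q$ into convex bodies $C_1,\ldots,C_J$, $J\ge2$, called cells, which have disjoint interiors and are such that each $C_j\cup C_{j+1}$ lies in a tile of level three. To do so, cut $Q$ by a fine grid and keep the pieces with interior points. Choose a walk through all pieces in which consecutive pieces intersect. Then slice each piece by hyperplanes into one cell for each visit. Put $\mu_j:=\mu(C_j)$ and $\mu_*:=\min_j\mu_j\le1/J$.

Choose $\eta>0$ with $2\eta<1-\theta$ and
\[
\kappa:=1-\theta\xi-(1-\theta)s-30\eta s>0 .
\]
With $c,\gamma$ from Lemma~\ref{l:fill}, choose an integer $K\ge1$ with $c\gamma^{K+1}\le\eta\mu_*$, and $m_0$ with $m_0\eta\mu_*\ge K+2$. These constants and $m$ are now fixed, and $\eps$ is sufficiently small. We construct a round of rate at most $\log_2r$ whose root has at most $m$ children.

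\emph{Step 1: the special level.} Put $a_j:=\lfloor\theta m\mu_j\rfloor$. If $\theta=0$, this step is empty. Otherwise, (G2) gives disjoint tiles of level $t_0$ in $C_j$ of total volume $\Delta\mu_j-o(1)$. By (G1), those meeting $T$ have total volume $o(1)$. From the others, form $a_j$ \emph{bundles} of $N_0/m$ tiles each. This is possible because $\theta<\Delta$ and, by \eqref{e:special}, a bundle has volume between $(1-\xi\eps)/m$ and $1/m$.

\emph{Step 2: levels slightly above $\tau$.} Apply Lemma~\ref{l:fill} to $C_j\setminus T$ with these bundles removed, taking $k=\lceil(1+\eta)\tau\rceil$. The tiles from the first $K$ steps have total volume at least $(1-\theta-\eta)\mu_j-\eps$. Group those of level $t$ into bundles of $\lfloor r^t/m\rfloor$ tiles. Such a bundle has volume at most $1/m$ and at least
\[
\frac{e^{-\delta t}-mD^{-t}}m\ge\frac{1-(1+2\eta)s\eps}m,
\]
since $\delta t=(1+\eta+o(1))s\eps$ and $D^{-t}\le\eps^{1+\eta}$. Less than one bundle is left over at each level. So there are at least $(1-\theta-\eta)m\mu_j-m\eps-K$ complete bundles. By the choice of $m_0$, we can keep exactly $b_j:=\lfloor(1-\theta-2\eta)m\mu_j\rfloor$ of them.

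Let $G_j$ be $C_j\setminus T$ with the $a_j+b_j$ chosen bundles removed, and put $m':=m-\sum_j(a_j+b_j)$. Then
\begin{gather}
0<m'\le2\eta m+2J\le3\eta m,\label{e:m}\\
\mu(G_j)\ge2\eta\mu_j-\eps\ge2/m.\label{e:Gj}
\end{gather}
The lower bounds on the volumes of the bundles give
\begin{equation}\label{e:rest}
\sum_j\mu(G_j)\le\frac{m'}m-(\kappa+28\eta s)\eps .
\end{equation}

\emph{Step 3: the remainder.} Apply Lemma~\ref{l:fill} to $G_j$ with $k':=\lceil4\tau\rceil$ in place of $k$. Let $i_*=O(\tau)$ be the least integer with $\gamma^{i_*}\le\eps^2$. Cover $G_j$ by the tiles removed in steps $1,\ldots,i_*-1$ and by the cover of $R_{i_*-1}$ from the lemma. These tiles have total volume at most $\mu(G_j)+c\eps^2$. Those of level $k'+i^2$ have total volume at most $c\gamma^i$.

Give a tile of level $t$ the weight $r^{-t}$. All levels are $O(\tau^2)$, so $\delta t\le1$ and $r^{-t}\le(1+2\delta t)D^{-t}$. The total weight $W$ over all cells therefore satisfies
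\[
W\le(1+2\delta k')\Big(\sum_j\mu(G_j)+Jc\eps^2\Big)+2\delta Jc\sum_{i\ge1}i^2\gamma^i .
\]
Here $2\delta k'=(8+o(1))s\eps$ and $\delta=o(\eps)$. By \eqref{e:m} and \eqref{e:rest},
\[
W\le m'/m-\kappa\eps .
\]

Put $M:=\lceil\eps^{-2}\rceil$. For each cell and level $t$, group the tiles into \emph{packets} of $\lfloor r^t/(mM)\rfloor$ tiles, allowing one incomplete packet. Since $r^t\ge\eps^{-4}/3$, a complete packet has weight at least $(1-6m\eps^2)/(mM)$. The number of packets is thus at most
\[
\frac{M(m'-m\kappa\eps)}{1-6m\eps^2}+Ji_*\le m'M .
\]
A packet has volume at most $1/(mM)$, so by \eqref{e:Gj} each cell has at least $2M$ packets. List the packets in the order of their cells, and cut the list into \emph{blocks} of $M$ packets, the last possibly shorter. There are at most $m'$ blocks, and each involves at most two consecutive cells.

\emph{Step 4: the round.} Assign each $x\in Q\setminus T$ to one chosen tile that contains $x$ and was constructed for a cell containing $x$. At time $0$, the coder names the bundle or block of this tile, for which there are at most $m$ possibilities. In a bundle, it names the tile at time $1$. In a block, it names the packet at time $1$ and the tile at time $2$. Afterwards the tree does not branch, and the path of a tile of level $t$ ends at depth $t\ge3$.

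Let $X_v$ be the set of initial states leading to a node $v$, and discard $v$ if this set is empty. If $t_v\le2$, then $X_v$ lies in two consecutive cells, and hence in a tile of level three. If $t_v\ge3$, then $X_v$ lies in its assigned tile. So $A^{t_v}X_v$ has a translate in $Q\setminus T$ if $v$ is not a leaf, and a translate in $Q$ if $v$ is a leaf. Since $\rank B=n$, we can choose the inputs from the root downwards so that $Y_v$ is this translate. Here $E_v$ is the image of $X_v$ under the earlier inputs. This defines a round.

For a leaf of depth $t$ from Step 1, 2 or 3, the number $N_v$ is at most $N_0$, $m\lfloor r^t/m\rfloor$ or $mM\lfloor r^t/(mM)\rfloor$, respectively. In each case $N_v\le r^t$. A reach-spanning tree exists, because $Q\setminus T$ splits into finitely many pieces that can each be moved into $T$ in one step. Lemma~\ref{l:round} gives $h(Q,T)\le\log_2r$.
\end{proof}

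\subsection{Typical determinants}

\begin{definition}
A number $D>1$ is \emph{resonant} if, for some $c>0$, infinitely many pairs of positive integers $(t,N)$ satisfy
\begin{equation}\label{e:res}
0<D^t-N<e^{-ct}.
\end{equation}
\end{definition}

\begin{theorem}\label{t:typical}
Under Assumption~\ref{a:1}, $\liminf_{\eps\to0}\sigma(\eps)\ge1$. If $D$ is not resonant, then $\lim_{\eps\to0}\sigma(\eps)=1$. Almost every $D>1$ is not resonant.
\end{theorem}
\begin{proof}
\emph{Showing $\liminf\sigma\ge1$:} Apply Proposition~\ref{p:code} with $\theta=0$ and any $s<1$.

\emph{Showing that $\limsup\sigma>1$ implies resonance:} Suppose $\sigma(\eps)>s>1$ along a sequence $\eps\to0$. For each term, Lemma~\ref{l:round} gives a round with $N_v\le r^{t_v}$ at all leaves. Define the \emph{loss} of a leaf by
\begin{equation}\label{e:loss}
\ell_v:=1-N_vD^{-t_v}\ge1-e^{-\delta t_v}>0 .
\end{equation}
By \eqref{e:cover}, the tiles $S_v:=A^{-t_v}(Q-z_v)$ cover $Q\setminus T$. Since $\mu(S_v)=(1-\ell_v)/N_v$, identity \eqref{e:kraft} gives
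\begin{equation}\label{e:budget}
\sum_{v\text{ leaf}}\mu(S_v)\le1,\qquad\sum_{v\text{ leaf}}\frac{\ell_v}{N_v}\le\eps .
\end{equation}
In particular, some leaf has $\ell_v\le\eps$.

Fix $s'\in(1,s)$ and call a leaf \emph{cheap} if $\ell_v<s'\eps$. Put $\eta:=(1-s'/s)/2$. By \eqref{e:loss}, every cheap leaf has $t_v\le(1-\eta)\tau$ once $\eps$ is small. Hence
\[
0<D^{t_v}-N_v=\ell_vD^{t_v}<s'D^{-\eta\tau}.
\]
The right side tends to zero, so $t_v\to\infty$ uniformly over the cheap leaves. It is also eventually less than $D^{-\eta t_v/2}$. Thus all cheap leaves solve \eqref{e:res} with one fixed $c$, and $D$ is resonant.

\emph{Showing that resonant numbers form a null set:} For fixed $b>1$, $c$ and $t$, the set of $D\in(1,b]$ satisfying \eqref{e:res} for some $N$ has measure at most
\[
e^{-ct}\sum_{1\le N\le b^t}t^{-1}N^{1/t-1}\le be^{-ct}.
\]
Apply the Borel--Cantelli lemma for all rational $b$ and $c$.
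\end{proof}

\section{Algebraic Determinants}

Let $D>1$ be algebraic. If some positive integer power of $D$ is a Pisot number, let $\beta=D^d$ be the smallest such power. Let $L_k\in\mathbb Z$ be the sum of the $k$-th powers of all conjugates of $\beta$, including $\beta$. If $\beta$ is irrational, let $\rho\in(0,1)$ be the largest modulus of its other conjugates, and put
\[
\omega:=\frac{\ln(1/\rho)}{\ln(\beta/\rho)}\in(0,1).
\]

We use two results of Corvaja and Zannier \cite{CZ}. Let $\|y\|$ be the distance from $y$ to $\mathbb Z$, and let $c>0$. By their Theorem~1, if $\|D^t\|<e^{-ct}$ for infinitely many $t$, then some power of $D$ is a Pisot number. Their Main Theorem, applied to the group generated by $D$ with both multipliers equal to one, gives the following. If $D$ is an algebraic integer, then $D^t$ is a Pisot number for all but finitely many $t$ with $0<\|D^t\|<e^{-ct}$.

The description of conjugates of equal modulus in part 2) below goes back to Smyth \cite{Smyth}. We include the short argument.

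\begin{lemma}\label{l:arith}
Suppose that some power of $D$ is a Pisot number.
\begin{enumerate}
\item For every $c>0$, all but finitely many solutions of \eqref{e:res} have the form $(t,N)=(dk,L_k)$.
\item If $\beta$ is irrational, its conjugates of modulus $\rho$ are either a single real number or a pair $\rho e^{\pm i\varphi}$ with $\varphi/\pi$ irrational.
\item If $\beta$ is irrational and $\rho$ is not a conjugate of $\beta$, there are arbitrarily large $m$ for which infinitely many $k$ satisfy $m\mid L_k$ and $\beta^k-L_k\ge\rho^k/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The number $D$ is an algebraic integer, so $D^t$ is a Pisot number for all but finitely many solutions. For such $t$, let $g:=\gcd(t,d)$. A conjugate of $D$ of modulus at least one has the same $t$-th and $d$-th powers as $D$, and hence the same $g$-th power. So $D^g$ is a Pisot number, which gives $g=d$ and $t=dk$. Since $\beta^k-L_k\to0$, we have $N=L_k$ for large $k$.

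2) Let $a$ be a conjugate of modulus $\rho$, and $\psi$ an automorphism of the splitting field with $\psi(a)=\beta$. Then $\psi(a\bar a)$ is $\beta^2$ or the product of $\beta$ and another conjugate. It has modulus at least one, because the product of all conjugates is a nonzero integer. If $b\notin\{a,\bar a\}$ were a conjugate of modulus $\rho$, then $\psi(a\bar a)=\psi(b)\psi(\bar b)$ would have modulus less than one. So there is no such $b$. If $a\ne\bar a$ and $a^k=\bar a^k$ for some $k\ge1$, applying $\psi$ gives $\beta^k=\psi(\bar a)^k$, which is also impossible.

3) By 2), either $\beta^k-L_k=(1+o(1))\rho^k$ for odd $k$, or $\beta^k-L_k=(-2\cos k\varphi+o(1))\rho^k$. In the second case, every infinite arithmetic progression contains infinitely many $k$ with $\cos k\varphi\le-1/2$. So it suffices to find arbitrarily large $m$ dividing $L_k$ along an infinite progression of odd $k$.

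Let $\nu\ne0$ be the norm of $\beta$. The recurrence given by the minimal polynomial shows that $(L_k)$ is eventually periodic modulo every $m$, and purely periodic if $\gcd(m,\nu)=1$. If the numbers $L_k$ with odd $k$ have arbitrarily large divisors coprime to $\nu$, take these divisors as $m$. Otherwise, since $L_k\to\infty$, some prime factor of $\nu$ has the property that each of its powers divides $L_k$ for infinitely many odd $k$. Take these powers as $m$.
\end{proof}

We can now determine when \eqref{e:law} holds.

\begin{theorem}\label{t:pisot}
Let Assumption~\ref{a:1} hold and let $D$ be algebraic.
\begin{enumerate}
\item If no power of $D$ is a Pisot number, or $\beta$ is an integer, or $\rho$ is a conjugate of $\beta$, then $\lim_{\eps\to0}\sigma(\eps)=1$.
\item In all other cases, $\limsup_{\eps\to0}\sigma(\eps)\ge1/(1-\omega\Delta)>1$.
\item If $-\rho$ is a conjugate of $\beta$, then
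\[
\liminf_{\eps\to0}\sigma(\eps)=1,\qquad\limsup_{\eps\to0}\sigma(\eps)=\frac1{1-\omega\Delta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Showing 1):} In the first case, $D$ is not resonant by \cite[Thm.~1]{CZ}. In the other two, $L_k\ge\beta^k$ for large $k$; for irrational $\beta$ this uses part 2) of Lemma~\ref{l:arith}. Part 1) of the lemma then excludes resonance, and Theorem~\ref{t:typical} applies.

\emph{Showing 2):} Let $0<s<1/(1-\omega\Delta)$. Then $\Delta(1-\omega)s+(1-\Delta)s<1$. So we can choose $\theta\in(0,\Delta)$ and $\xi>(1-\omega)s$ with $\theta\xi+(1-\theta)s<1$. Take $m_0$ from Proposition~\ref{p:code}. Then take $m\ge m_0$ and a sequence $k\to\infty$ from part 3) of Lemma~\ref{l:arith}. Put
\[
t_0:=dk,\qquad N_0:=L_k,\qquad\eps:=(1-L_k\beta^{-k})/\xi .
\]
The ratio of $\eps$ to $(\rho/\beta)^k$ stays between positive constants, so $t_0/\tau\to1-\omega$. For large $k$ we therefore have $t_0\le\tau$ and $\delta t_0\le\xi\eps$. Hence
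\[
N_0=(1-\xi\eps)D^{t_0}\le e^{-\delta t_0}D^{t_0}=r^{t_0}.
\]
Proposition~\ref{p:code} gives $\sigma(\eps)\ge s$ for all large $k$ in the sequence.

\emph{Showing the upper limit in 3):} We first note that
\begin{equation}\label{e:gap}
(\beta/\rho)^2>1/(1-\omega).
\end{equation}
Indeed, every Pisot number exceeds $1.32$ \cite{Siegel}. With $y:=1/(1-\omega)$, we get $(\beta/\rho)^2=\beta^{2y}\ge2ey\ln\beta>y$.

Suppose $\sigma(\eps)>s>s'>1$ along a sequence $\eps\to0$, and take the rounds and cheap leaves from the proof of Theorem~\ref{t:typical}. By Lemma~\ref{l:arith}, for small $\eps$ each cheap leaf has $t_v=dk$ and $N_v=L_k<\beta^k$. Since $L_k-\beta^k=(1+o(1))(-\rho)^k$,
\begin{equation}\label{e:odd}
k\text{ is odd},\qquad\ell_v=(1+o(1))(\rho/\beta)^k,
\end{equation}
uniformly over the cheap leaves. The inequality $\ell_v<s'\eps$ now gives $t_v\ge(1-\omega)\tau-O(1)$. Inserting this in \eqref{e:loss} and using $s'<s$, we obtain
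\begin{equation}\label{e:window}
(1-\omega)s'\eps\le\ell_v<s'\eps
\end{equation}
for every cheap leaf, once $\eps$ is small. By \eqref{e:gap} and \eqref{e:odd}, only one value of $k$ is compatible with \eqref{e:window}. So all cheap leaves have the same depth $t$, and $t\to\infty$.

Next we show that their tiles are close to a packing. Order all leaves, and let $S_v'$ be the part of $S_v\cap Q$ not covered by earlier tiles. The sets $S'_v$ are disjoint and cover $Q\setminus T$. By \eqref{e:budget},
\[
\sum_{v\text{ leaf}}\mu(S_v\setminus S_v')\le\eps .
\]
Fix $a\in(0,1)$ and discard the cheap leaves with $\mu(S_v\setminus S_v')\ge a^n\mu(S_v)$. Their tiles have total volume at most $\eps/a^n$. Each remaining cheap tile $S_v=y_v+A^{-t}Q$ meets $Q$, and so lies in $(1+a)Q$ for small $\eps$.

The shrunken tiles $y_v+(1-a)A^{-t}Q$ of the remaining cheap leaves are pairwise disjoint. If two of them shared a point $y$, convexity would put $y+aA^{-t}Q$ in both original tiles, and the later one would have been discarded. Dilating by $1/(1-a)$ gives the same number of disjoint tiles of level $t$ in $\frac{1+a}{1-a}Q$. By (G2), the cheap tiles have total volume at most $(\frac{1+a}{1-a})^n\Delta+o(1)$. Since $a$ is arbitrary and $1/N_v=\mu(S_v)/(1-\ell_v)$,
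\[
w:=\sum_{v\text{ cheap}}1/N_v\le\Delta+o(1).
\]
Now \eqref{e:kraft}, \eqref{e:budget} and \eqref{e:window} give
\[
1\ge w(1-\omega)s'+(1-w)s'\ge s'(1-\omega\Delta)-o(1).
\]
Letting $\eps\to0$ and then $s'\to s$ yields $s\le1/(1-\omega\Delta)$. Together with 2), this determines the upper limit.

\emph{Showing the lower limit in 3):} By \eqref{e:gap}, we can fix $b$ with $1/(1-\omega)<b<(\beta/\rho)^2$. Consider $\eps=b(\rho/\beta)^j$ for odd $j\to\infty$, and suppose that $\sigma(\eps)>s>1$ infinitely often. Some leaf has $\ell_v\le\eps$. It is cheap, so \eqref{e:odd} holds, and $\ell_v\ge(1-\omega)\eps$ by \eqref{e:window}. If $k\ge j$, then $\ell_v\le(1+o(1))\eps/b<(1-\omega)\eps$. If $k\le j-2$, then $\ell_v\ge(1-o(1))(\beta/\rho)^2\eps/b>\eps$. Both are impossible. Hence $\liminf\sigma\le1$, and Theorem~\ref{t:typical} gives equality.
\end{proof}

\section{Examples}

Example~\ref{x:ball} shows all three theorems within one family of systems. Example~\ref{x:golden} exhibits the Pisot effect by a direct computation.

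\begin{example}\label{x:ball}
Consider $x_{t+1}=ax_t+u_t$ in $\R^n$ with $a>1$, a convex body $Q=-Q$, and $T_\eps=\eps^{1/n}Q$. Here $p=0$ and $Z=(a-1)Q$. If $a<2$, Theorem~\ref{t:equal} gives $h(Q,T_\eps)=n\log_2a$ for all small $\eps$. If $a>2$, Assumption~\ref{a:1} holds by Remark~\ref{r:rest}, and the entropy is strictly smaller for all small $\eps$. For rational $a>2$, Theorem~\ref{t:pisot} gives $\sigma(\eps)\to1$.

Now let $a=1+\sqrt2$. For $n=2$, the Pisot number $D=3+2\sqrt2$ has a positive second conjugate, so again $\sigma(\eps)\to1$. For $n=3$, the Pisot number $D=7+5\sqrt2$ has the conjugate $-1/D$, so $\omega=1/2$ and $\liminf\sigma=1$. If $Q$ is a cube, then $\Delta=1$ and $\limsup\sigma=2$. If $Q$ is a ball, then $\Delta=\pi/\sqrt{18}$ by \cite{Hales}, and
\[
\limsup_{\eps\to0}\sigma(\eps)=\Big(1-\frac{\pi}{6\sqrt2}\Big)^{-1}\approx1.588 .
\]
\end{example}

\begin{example}\label{x:golden}
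Consider the scalar system $x_{t+1}=ax_t+u_t$ with $a=(1+\sqrt5)/2$, $Q=[0,1]$ and $T_\eps=[0,\eps]$. For odd $t\ge3$, take $\eps=a^{-2t}$. Then $(1-\eps)a^t=a^t-a^{-t}$ is the Lucas number $L_t$. So $Q\setminus T_\eps$ splits into exactly $L_t$ intervals of length $a^{-t}$. Naming the interval at time $0$ gives a round of depth $t$, and
\[
h(Q,T_\eps)\le\frac{\log_2L_t}{t}\le H\Big(1-\frac{2\eps}{\ln(1/\eps)}\Big).
\]
This is twice the saving in \eqref{e:law}. Since $\omega=1/2$ and $\Delta=1$, Theorem~\ref{t:pisot} shows that the factor two is asymptotically optimal.
\end{example}

\section{Conclusion}

In this work, we compared the reachability entropy of deterministic linear systems with the classical rate $H$, for convex sets and unconstrained inputs. Under the hypotheses of Theorem~\ref{t:equal}, a small target saves nothing. Under Assumption~\ref{a:1}, it saves asymptotically a fraction $\eps/\ln(1/\eps)$ of $H$ for almost every determinant, and we found all algebraic exceptions. These effects come from two features of the definition in \cite{TZ}: arrival at the target is not charged, and the number of possible symbols at each step is an integer.

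Three cases remain open. We have not treated the boundary positions in Remark~\ref{r:rest}. When the conjugates of modulus $\rho$ are nonreal, we proved that \eqref{e:law} fails but did not compute $\limsup\sigma$. For resonant transcendental determinants, we proved only $\liminf\sigma\ge1$.

\end{document}
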